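# A short proof of total stability for exponentially stable equilibria of discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A total stability theorem of Zoboli, Astolfi and Andrieu concerns a locally exponentially stable equilibrium of a discrete-time system. It asserts that the equilibrium persists, and still attracts a given forward invariant compact part of its domain of attraction, under perturbations that are $C^0$-small on that part and $C^1$-small on a smaller set. We give a short proof by examining one iterate of the dynamics. It uses no Lyapunov function, spectral theory or change of norm. Read literally, the original statement omits two conditions: the equilibrium must be interior to the smaller set, and the nominal map must send the larger set into its own interior. We show that these conditions are necessary and sufficient, so the proof covers every instance in which the statement is true. The second condition can be replaced by invariance for the perturbed system, or by a mismatch bound on a neighborhood of the larger set.

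## 1. Introduction

A controller is designed for a model and then applied to a plant that differs from it. One therefore needs to know whether the stable equilibrium obtained for the model has a counterpart for the plant, and which initial conditions it attracts. This matters especially for integral control, where convergence to any equilibrium brings the regulation error to zero. Total stability theorems answer the question from bounds on the model mismatch alone.

Astolfi and Praly [1, Lemma 5] gave such a theorem in continuous time, and Zoboli, Astolfi and Andrieu [2, Theorem 1] gave its discrete-time analogue. The proof in [2] builds a quadratic Lyapunov function, finds an equilibrium by Brouwer's theorem, and proves its stability through matrix inequalities. It then estimates the domain of attraction by combining two smooth functions supplied by a converse Lyapunov theorem.

The closest arguments that avoid Lyapunov functions come from dynamical systems. Smith and Waltman [3] showed that global attraction to a linearly stable steady state persists in parametrized families satisfying a dissipativity condition. Their method, which can be adapted to the present setting, makes the map a contraction of a small ball by changing the norm. A separate compactness argument then brings distant solutions into that ball. For families of maps that are only continuous, Simpson [4, Theorem 2.4] used finitely many iterates to show that a compact part of the nominal domain of attraction is eventually confined to a small ball. That result does not give convergence to an equilibrium.

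Our aim is a simpler proof of [2, Theorem 1], based on one observation: *some iterate of the nominal map sends the whole compact set into a ball on which that same iterate is a contraction, and this property survives perturbation.* Existence, stability and the domain of attraction all follow from this property. The individual devices are classical. We use sequential compactness as in [3], trapping by an iterate as in [4], and the fact that the unique fixed point of an iterate is fixed by the map itself [5]. The simplification comes from making one iterate serve both the local and the global analysis.

The statement in [2] also needs a correction. Its smaller set must be a neighborhood of the origin, and nominal forward invariance of its larger set is not enough, because a perturbed solution may jump to a point where the mismatch is unconstrained. We determine exactly when the statement holds and prove it in all those cases.

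Section 2 contains the theorem, its proof and the discussion of its hypotheses. Section 3 records the consequence for integral action, and Section 4 concludes.

### 1.1. Notation

The symbol $|\cdot|$ stands for the Euclidean norm and the induced matrix norm, and $\operatorname{int}\mathcal X$ for the interior of a set $\mathcal X$. For a map $g:\mathbb R^n\to\mathbb R^n$, we write $g^k$ for its $k$-th iterate and $Dg^k$ for the Jacobian of that iterate. A set $\mathcal X$ is forward invariant for $x^+=g(x)$ if $g(\mathcal X)\subseteq\mathcal X$. An equilibrium $x_e$ is locally exponentially stable if there are $M\ge1$ and $\lambda\in(0,1)$ such that $|g^k(x)-x_e|\le M\lambda^k|x-x_e|$ for all $k\ge0$ and all $x$ in some neighborhood of $x_e$. This implies asymptotic stability.

Besides elementary calculus and compactness, we use only the contraction principle: a map of a closed ball into itself with Lipschitz constant less than one has a unique fixed point, to which all its orbits converge.

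## 2. Total stability results

We compare a nominal system and a perturbed one,
$$x^+=f(x),\tag{1}$$
$$x^+=\hat f(x),\tag{2}$$
with $f,\hat f:\mathbb R^n\to\mathbb R^n$. We first prove the persistence theorem, then show that its interior conditions are necessary, and finally compare the proof with earlier ones.

### 2.1. Persistence of an exponentially stable equilibrium

The following assumption collects the hypotheses placed on the nominal system in [2, Theorem 1], except that we do not need the inclusions to be strict.

**Assumption 1.** The origin is a locally exponentially stable equilibrium of (1), with domain of attraction $\mathcal A$. The sets $\underline{\mathcal C}$ and $\overline{\mathcal C}$ are compact and satisfy
$$0\in\underline{\mathcal C}\subseteq\overline{\mathcal C}\subseteq\mathcal A,\qquad f(\overline{\mathcal C})\subseteq\overline{\mathcal C}.$$
The map $f$ is continuous at every point of $\mathcal A$ and is $C^1$ on $\underline{\mathcal C}$.

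**Theorem 1.** *Suppose that Assumption 1 holds and $0\in\operatorname{int}\underline{\mathcal C}$. Fix any open set $\mathcal U\supseteq f(\overline{\mathcal C})$. There is $\delta>0$ with the following property. If $\hat f$ is $C^1$ on $\operatorname{int}\underline{\mathcal C}$ and*
$$|\hat f(x)-f(x)|\le\delta\qquad\forall x\in\overline{\mathcal C},\tag{3}$$
$$|D\hat f(x)-Df(x)|\le\delta\qquad\forall x\in\operatorname{int}\underline{\mathcal C},\tag{4}$$
*then (2) has a locally exponentially stable equilibrium $x_e\in\operatorname{int}\underline{\mathcal C}$, and every solution of (2) that remains in $\overline{\mathcal C}$ converges to $x_e$. The domain of attraction of $x_e$ contains all of $\overline{\mathcal C}$ in each of the following cases:*

- *(a) $f(\overline{\mathcal C})\subseteq\operatorname{int}\overline{\mathcal C}$;*
- *(b) $\overline{\mathcal C}$ is forward invariant for (2);*
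- *(c) the inequality in (3) also holds on $\mathcal U$.*

**Remark 1.** Case (a) gives the conclusion of [2, Theorem 1] for all the perturbations allowed there, and Proposition 1 below shows that this conclusion fails outside case (a). Cases (b) and (c) apply to every forward invariant $\overline{\mathcal C}$. Continuity of $\hat f$ outside $\operatorname{int}\underline{\mathcal C}$ is not required.

**Proof.** It suffices to treat case (c). In case (a), replacing $\mathcal U$ by $\mathcal U\cap\operatorname{int}\overline{\mathcal C}$ makes (c) automatic. In general, redefining $\hat f$ to equal $f$ outside $\overline{\mathcal C}$ puts us in case (c) without altering any solution that remains in $\overline{\mathcal C}$. This gives the first assertion, and hence case (b).

Given a closed ball $\mathcal B$ centered at the origin and an integer $N\ge1$, consider the following conditions on a map $g$ that is $C^1$ on $\operatorname{int}\underline{\mathcal C}$:
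$$g^k(\mathcal B)\subseteq\operatorname{int}\underline{\mathcal C}\quad\text{for }0\le k\le N,\tag{5a}$$
$$g^N(\overline{\mathcal C})\subseteq\operatorname{int}\mathcal B,\tag{5b}$$
$$|Dg^N(x)|<\tfrac12\quad\text{for all }x\in\mathcal B.\tag{5c}$$
By (5a), $g^N$ is $C^1$ near $\mathcal B$, so (5c) makes sense. We show that $f$ satisfies (5) for some $\mathcal B$ and $N$, that $\hat f$ inherits (5), and that (5) implies the conclusion.

*Step 1: Choice of the iterate.* We have $|f^k(x)|\le M\lambda^k|x|$ for all $k$ and all $x$ near the origin. Fix $m$ with $M\lambda^m<\frac12$. Letting $x\to0$ along rays gives $|Df^m(0)|\le M\lambda^m<\frac12$. Hence every sufficiently small closed ball $\mathcal B$ centered at the origin satisfies
$$f^k(\mathcal B)\subseteq\operatorname{int}\underline{\mathcal C}\ \text{ for all }k,\qquad f^m(\mathcal B)\subseteq\operatorname{int}\mathcal B,\qquad |Df^m|<\tfrac12\ \text{ on }\mathcal B.$$
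Fix such a ball. The sets $\{x\in\overline{\mathcal C}:f^{jm}(x)\in\operatorname{int}\mathcal B\}$, $j\ge1$, are open in $\overline{\mathcal C}$ and increase with $j$. They cover $\overline{\mathcal C}$ because $\overline{\mathcal C}\subseteq\mathcal A$, so by compactness one of them equals $\overline{\mathcal C}$. With the corresponding $N=jm$, the map $f$ satisfies (5a) and (5b). It also satisfies (5c), since on $\mathcal B$ the matrix $Df^N$ is a product of values of $Df^m$ at points of $\mathcal B$.

*Step 2: Passage to the perturbed system.* We claim that, for some $\delta>0$, every $\hat f$ as in case (c) satisfies (5). Otherwise, for each $j\ge1$ there are a map $g_j$ meeting the hypotheses with $\delta=1/j$ and a point $x_j$ at which one of the three conditions fails. Along a subsequence, the failing condition is always the same and $x_j\to x\in\overline{\mathcal C}$. If that condition is (5a) or (5c), then $x\in\mathcal B$.

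For each fixed $k$,
$$g_j^k(x_j)\to f^k(x),\qquad\text{and}\qquad g_j^k(x_j)\in\overline{\mathcal C}\cup\mathcal U\ \text{ for large }j.\tag{6}$$
This is clear for $k=0$. If it holds for $k$, then $g_j^{k+1}(x_j)$ is within $1/j$ of $f(g_j^k(x_j))$ for large $j$. It therefore tends to $f^{k+1}(x)$, which lies in the open set $\mathcal U$. This proves (6).

Since $f$ satisfies (5a) and (5b), whose right-hand sides are open, (6) shows that neither can fail at $x_j$ for large $j$. If $x\in\mathcal B$, the chain rule, (4) and (6) also give
$$Dg_j^N(x_j)=Dg_j\big(g_j^{N-1}(x_j)\big)\cdots Dg_j(x_j)\ \longrightarrow\ Df^N(x).$$
So (5c) cannot fail either, and the claim follows.

*Step 3: Equilibrium and domain of attraction.* Let $\hat f$ satisfy (5) and put $G=\hat f^N$. Since $\mathcal B\subseteq\overline{\mathcal C}$, the map $G$ sends $\mathcal B$ into $\operatorname{int}\mathcal B$. It is $\frac12$-Lipschitz on $\mathcal B$ by (5c) and convexity. The contraction principle and (5b) give a fixed point $x_e\in\operatorname{int}\mathcal B$ of $G$ with
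$$G^j(x)\to x_e\qquad\forall x\in\overline{\mathcal C}.\tag{7}$$
The point $\hat f(x_e)$ lies in $\overline{\mathcal C}$ by (5a), and it is fixed by $G$ because $G$ commutes with $\hat f$. Thus (7) forces $\hat f(x_e)=x_e$.

Each iterate of $\hat f$ now fixes $x_e$ and is differentiable there. So there are $L\ge1$ and a ball $\mathcal B'\subseteq\mathcal B$ centered at $x_e$ on which $|\hat f^i(x)-x_e|\le L|x-x_e|$ for $0\le i<N$. As $G(\mathcal B')\subseteq\mathcal B'$, writing $k=jN+i$ with $0\le i<N$ yields
$$|\hat f^k(x)-x_e|\le L\,2^{-j}|x-x_e|\le 2L\,2^{-k/N}|x-x_e|\qquad\forall x\in\mathcal B'.$$
This is local exponential stability. By (7), every solution starting in $\overline{\mathcal C}$ enters $\mathcal B'$ and hence converges to $x_e$. ∎

An equilibrium in $\overline{\mathcal C}$ is a solution that remains in $\overline{\mathcal C}$, so $x_e$ is the only one. Moreover, $\mathcal B$ can be taken arbitrarily small, so $x_e$ tends to the origin as $\delta\to0$.

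### 2.2. About the interior conditions

Taken literally, [2, Theorem 1] asserts the following under Assumption 1 with strict inclusions.

> **(S)** There is $\delta>0$ such that, whenever $\hat f$ is continuous on $\mathcal A$ and $C^1$ on $\underline{\mathcal C}$, with $|\hat f-f|\le\delta$ on $\overline{\mathcal C}$ and $|D\hat f-Df|\le\delta$ on $\underline{\mathcal C}$, system (2) has a locally exponentially stable equilibrium in $\underline{\mathcal C}$ that attracts every point of $\overline{\mathcal C}$.

The next result shows that Theorem 1 contains every true instance of this assertion.

**Proposition 1.** *Under Assumption 1, assertion (S) holds if and only if*
$$0\in\operatorname{int}\underline{\mathcal C}\qquad\text{and}\qquad f(\overline{\mathcal C})\subseteq\operatorname{int}\overline{\mathcal C}.$$

**Proof.** Sufficiency is case (a) of Theorem 1. For necessity, fix any $\delta>0$.

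Suppose first that $f(p)\notin\operatorname{int}\overline{\mathcal C}$ for some $p\in\overline{\mathcal C}$. Choose $q\notin\overline{\mathcal C}$ with $|q-f(p)|\le\delta$. Take a smooth function $\chi$ that vanishes near $\overline{\mathcal C}$ and has $\chi(q)=1$, and set
$$\hat f(x)=\big(1-\chi(x)\big)\big(f(x)+q-f(p)\big)+\chi(x)\,q.$$
Near $\overline{\mathcal C}$, the difference $\hat f-f$ is a constant of norm at most $\delta$, so $\hat f$ meets the requirements in (S). However, $\hat f(p)=q=\hat f(q)$. The solution from $p$ therefore converges to no point of $\underline{\mathcal C}$.

Suppose next that $f(\overline{\mathcal C})\subseteq\operatorname{int}\overline{\mathcal C}$ but $0\notin\operatorname{int}\underline{\mathcal C}$. Since $0=f(0)\in\operatorname{int}\overline{\mathcal C}$, there are points $q\in\overline{\mathcal C}\setminus\underline{\mathcal C}$ arbitrarily near the origin. Choose one with $|q-f(q)|\le\delta$. The map $\hat f=f+q-f(q)$ meets the requirements in (S) and fixes $q$. So the solution from $q$ converges to no point of $\underline{\mathcal C}$. ∎

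The first obstruction already occurs for linear systems. Let $f(x_1,x_2)=(x_2,0)$, so that $\mathcal A=\mathbb R^2$. Let $\underline{\mathcal C}$ and $\overline{\mathcal C}$ be the closed discs of radii $\frac12$ and $1$ about the origin. All hypotheses of [2, Theorem 1] hold, but $f(0,1)=(1,0)$ lies on the boundary of $\overline{\mathcal C}$. The construction above gives a smooth $\hat f$ that sends $(0,1)$ to a second equilibrium at $(1+\delta,0)$.

Both conditions can be located in the proof in [2]. Its Step 1 places an ellipsoid around the origin inside $\underline{\mathcal C}$, so the first condition is tacitly assumed. Its Step 4 obtains a Lyapunov decrease at points of $\overline{\mathcal C}$, but only shows that their images lie in a larger set, on which (3) is not available. Each of (a), (b) and (c) supplies the missing information.

### 2.3. About the proof

Compared with [2], the argument dispenses with three Lyapunov functions, the converse theorem that provides two of them, the matrix inequalities and Brouwer's theorem.

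It also has fewer components than an adaptation of [3]. That route passes from exponential stability to the spectral radius of $Df(0)$ and constructs a norm in which $Df(0)$ contracts. It then balances the mismatch against the contraction margin to keep a ball invariant, and runs a second perturbation argument for distant initial conditions. Here the definition of exponential stability directly supplies a contracting iterate in the given norm. The single inclusion (5b) provides both the self-map of the ball and the capture of $\overline{\mathcal C}$, and $\delta$ is chosen once, by continuity. The only addition is the return from $G$ to $\hat f$ in Step 3. The proof gives no formula for $\delta$, whose existence is all that the theorem asserts.

## 3. Application to integral action

The motivation in [1, 2] is robust regulation, which follows at once. Let $x=(\xi,z)$, where $\xi$ is the plant state and $z$ is the state of an integrator. Suppose that the $z$-component of the perturbed closed loop (2) is
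$$z^+=z+\kappa(\xi,y),\qquad y=\hat h(\xi,z),\tag{8}$$
where $\hat h$ is continuous and $\kappa(\xi,y)=0$ only if $y=0$.

**Proposition 2.** *Suppose that the nominal and perturbed closed loops satisfy the hypotheses of Theorem 1, including one of (a), (b), (c), and that (8) holds. Then $y\to0$ along every solution of (2) starting in $\overline{\mathcal C}$.*

**Proof.** Every such solution converges to the equilibrium $x_e=(\xi_e,z_e)$. At this point (8) gives $\kappa(\xi_e,\hat h(x_e))=0$, so $\hat h(x_e)=0$. The claim follows by continuity of $\hat h$. ∎

## 4. Conclusion

The total stability theorem of [2] reduces to three open conditions on finitely many iterates of the nominal map, followed by one use of the contraction principle. Its literal statement holds exactly when the origin is interior to the smaller set and the larger set is mapped into its own interior. For a larger set that is only forward invariant, the same proof still gives the exponentially stable equilibrium. It also gives attraction of the whole set if that set is invariant for the perturbed system, or if the mismatch bound extends to a fixed neighborhood of its nominal image.
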